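# Certifying Mutual Information from a Finite Sample: A Formula for Every Distribution and its Connection with Testing Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much mutual information a finite sample can prove to be present when nothing is assumed about its distribution. For every joint law $P$ and every sample size $n$, the best lower confidence bound is the smallest divergence between two Hellinger balls. One has squared radius $1/n$ and is centered at $P$. The other has squared radius $1/n^2$ and is centered at the product of the marginals. The formula holds up to a constant factor in $n$, with no additive error and no regularity condition. It extends to conditional mutual information when the law of the conditioning variable is known. At threshold zero this knowledge is unnecessary, and we obtain the sample complexity of testing conditional independence against any given alternative, in any dimension. The impossibility theorems of McAllester and Stratos and of Shah and Peters are two extreme cases of the formula. The converse rests on a maximum principle for the power function of a test.

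## I. Introduction

A test of independence reports that two variables are related. Choosing a representation, or deciding that it retains enough information, calls for a stronger statement: the mutual information (MI) is at least $t$. This paper asks which statements of that form can be supported by $n$ samples.

Partition-based methods connect the two tasks [2]–[4]. Gonzalez, Silva, Videla and Orchard [1] compare an empirical log-likelihood statistic with that of an oracle Neyman–Pearson test, which knows the law $P$ and the product of its marginals. They call the difference the regret. Their partition maximizes empirical information minus a distribution-free confidence term. For $k$ cells of mass at least $b_n$, this term has order $b_n^{-1}\sqrt{k\log n/n}$. Their analysis leaves open which part of the regret belongs to the method and which part every valid procedure must pay.

Some limits are known. McAllester and Stratos [5] showed that a distribution-free lower confidence bound cannot exceed $2\log n+O(1)$. Contrastive bounds with $n$ candidates saturate at $\log n$ [7]. Song and Ermon [8] obtained larger bounds that are valid in expectation, using independently drawn negative examples. In coding theory, the mutual covering bounds of Liu, Yassaee and Verdú [9] show that $n\times n$ crossed pairs cover a joint law up to information density about $2\log n$.

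For conditional independence, Shah and Peters [10] proved that no valid test has nontrivial power when the conditioning variable is continuous. Kim, Neykov, Balakrishnan and Wasserman [11] extended this to conditioning variables whose values rarely repeat. On finite alphabets, worst-case sample complexities are studied in [12], [13].

We seek an answer for each distribution, as Valiant and Valiant did for identity testing [16]. The classical candidate is the smallest value of the functional over laws that $n$ samples cannot distinguish from $P$ [14], [15]. For MI this candidate is wrong, because a mixture of laws can imitate $P$ even when none of its components does. We show that, without conditioning, the right quantity is

$$\inf\Big\{D(P'\|Q'):\ h^2(P,P')\le \tfrac1n,\ \ h^2(P_X\otimes P_Y,Q')\le \tfrac1{n^2}\Big\},$$

where $h$ is the Hellinger distance. Thus $n$ pairs are worth $n$ samples of the joint law and $n^2$ independent samples of the product law, and no more. This holds at every scale, from information of order $1/n$ up to the ceiling of [5]. With conditioning, a stratum of probability $w$ is worth $(nw)^2$ samples of its product law.

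Like the oracle of [1], the procedure that attains the formula is tuned to $P$. Its confidence guarantee holds whether or not $P$ is the true law.

### A. Organization of the Paper

Section II defines the problem. Section III constructs a family of valid statistics, and Section IV introduces and evaluates the benchmark. Section V contains the main results and their consequence for conditional independence. Section VI discusses limitations. The proofs are in the Appendices.

## II. Preliminaries

Let $Z=(X,Y,S)$ take values in a product of three Euclidean spaces, and let $Z_1^n$ be an i.i.d. sample. We call the values of $S$ *strata*. Fix the law $\omega$ of $S$, put $w_s=\omega(\{s\})$, and let $\mathcal P_\omega$ be the set of all laws with this marginal. Sums over $s$ run over the atoms of $\omega$.

The unconditional problem is the case of constant $S$. There, $\mathcal P_\omega$ contains every law of $(X,Y)$.

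For $P\in\mathcal P_\omega$, let $P_s$ be the law of $(X,Y)$ given $S=s$. Let $Q^*(P)\in\mathcal P_\omega$ be obtained by replacing each $P_s$ with the product of its marginals.

### A. The Divergence and Mutual Information

For finite measures with densities $p,q$, define

$$D(P\|Q)=\int\Big(p\log\frac pq-p+q\Big),\qquad h^2(P,Q)=\int(\sqrt p-\sqrt q)^2 .$$

Logarithms are natural, and $I(P)=D(P\|Q^*(P))=I(X;Y\mid S)$.

Both $D$ and $h^2$ are jointly convex, and $h^2\le D$. For probability measures, the total variation distance between $P^n$ and $Q^n$ is at most $\sqrt n\,h(P,Q)$. Whenever $\log g$ is bounded [6],

$$D(P\|Q)\ge\int\log g\,dP-\int(g-1)\,dQ. \tag{1}$$

Suppose $D(P\|Q)<\infty$ and $\varepsilon>0$. Put $\bar P=(1-\gamma)P+\gamma Q$ with $\gamma=\min\{1,\varepsilon/D(P\|Q)\}$. Convexity gives

$$h^2(P,\bar P)\le\varepsilon,\qquad D(\bar P\|Q)\le(D(P\|Q)-\varepsilon)_+ . \tag{2}$$

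If $Q=Q^*(P)$, then also $Q^*(\bar P)=Q$.

### B. Certificates

Fix an error probability $\alpha\in(0,1/2)$.

**Definition 1.** A possibly randomized statistic $\hat L(Z_1^n)$ is a *certificate* if $R^n(\hat L>I(R))\le\alpha$ for every $R\in\mathcal P_\omega$.

**Definition 2.** The *certifiable information* of $P$ is

$$L_n(P)=\sup\{t\ge0:\ P^n(\hat L\ge t)\ge1-\alpha\ \text{ for some certificate }\hat L\}.$$

The oracle's normalized log-likelihood ratio has mean $I(P)$. Hence $I(P)-L_n(P)$ is the regret that no valid procedure can avoid.

## III. An Empirical Log-Likelihood Statistic from Crossed Pairs

A *representation* consists of functions $g(x,y,s)>0$ and $\mu(s)$, and numbers $\lambda\in(0,1]$ and $\theta>0$. The function $g$ stands for the likelihood ratio. Writing $v=\log g-\mu$ and $k=g-1$, we require

$$\lambda|\mu|\le1,\qquad\lambda|v|\le1,\qquad\theta|k|\le w_s. \tag{3}$$

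Put $\psi=k+\theta k^2/(2w_s)$ on the atoms of $\omega$, and $\psi=0$ elsewhere. Then $\psi\ge-1$ and $|\psi|\le\frac32|k|$. For $n\ge3$ the statistic is built as follows.

**1)** Take three disjoint blocks $(Z_i)$, $(Z'_j)$, $(Z''_l)$ of length $m=\lfloor n/3\rfloor$.

**2)** From the first block, compute

$$T_1=\int\mu\,d\omega+\frac1m\sum_i\Big(v-\frac\lambda2v^2\Big)(Z_i).$$

**3)** Cross the other two blocks within strata:

$$T_2=\frac1{m^2}\sum_s\frac1{w_s}\sum_{j,l}\mathbf 1\{S'_j=S''_l=s\}\,\psi(X'_j,Y''_l,s).$$

**4)** With $T=T_1-T_2$, report

$$\hat L=T-\frac{14}{\alpha^2}\,\sigma,\qquad\sigma=\frac1{\lambda m}+\frac1{\theta m^2}. \tag{4}$$

**LEMMA 1.** For every representation, (4) is a certificate.

Appendix I gives the proof.

The penalty treats the crossed pairs as independent, although $T_2$ can fluctuate on the scale $m^{-1/2}$. Those fluctuations come from the marginals, and the slack in (1) pays for them. The representation may be learned from separate data by any method, including the trees of [1], and then clipped to satisfy (3).

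## IV. Regret Analysis: The Benchmark

For $Q,Q'\in\mathcal P_\omega$, let

$$h_w^2(Q,Q')=\sum_sw_s^2\,h^2(Q_s,Q'_s).$$

**Definition 3.** For real $N>0$ and $Q=Q^*(P)$,

$$\Gamma_N(P)=\inf\Big\{D(P'\|Q'):\ P',Q'\in\mathcal P_\omega,\ \ h^2(P,P')\le\frac1N,\ \ h_w^2(Q,Q')\le\frac1{N^2}\Big\}. \tag{5}$$

This is a convex program. The next result bounds it in general and evaluates it in a regular regime.

**PROPOSITION 1.**

**i)** For every $P$, $\ \Gamma_N(P)\le\log\max\{1,\,2N^2\sum_sw_s^2\}$.

**ii)** Suppose that $S$ is discrete and $f=dP/dQ$ exists. Put

$$V=\mathbb E\,\mathrm{Var}_P(\log f\mid S),\qquad\chi^2=\sum_s\int(f-1)^2\,dQ_s .$$

If $\chi<\infty$ and $f\le Nw_s\chi/2$ in each stratum, then

$$\max\Big\{\frac12\sqrt{\frac VN}-\frac{2\log N}N,\ \frac\chi{2N}\Big\}\le I(P)-\Gamma_N(P)\le2\sqrt{\frac VN}+\frac{3\chi}N+\frac{5\log N}N .$$

Appendix II gives the proof.

## V. Main Finite-Length Results

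**THEOREM 1 (Achievability).** There is $C=C(\alpha)$ such that, for all $\omega$, $P\in\mathcal P_\omega$ and $n$, some certificate satisfies $P^n(\hat L\ge\Gamma_{n/C}(P))\ge1-\alpha$. When $\Gamma_{n/C}(P)>0$, it has the form (4).

The proof, in Appendix III, uses a softly censored likelihood ratio, in the spirit of Huber's robust test [18].

**THEOREM 2 (Converse).** Let $0\le t<\infty$. Let $\phi$ be a $[0,1]$-valued test with $\int\phi\,dR^n\le\alpha$ for all $R\in\mathcal P_\omega$ such that $I(R)\le t$. If $P,P',Q'\in\mathcal P_\omega$ and $D(P'\|Q')\le t$, then

$$\int\phi\,dP^n\le\alpha+\sqrt n\,h(P,P')+81\big(n\,h_w(Q^*(P),Q')\big)^{1/3}. \tag{6}$$

Appendix IV gives the proof. The difficulty is that $Q'$ need not be a product, so $D(P'\|Q')$ is not given as the information of a law. We maximize the power of $\phi$ minus a penalty on the distance from $Q'$ to the products. The Hessian of the power has Hilbert–Schmidt norm $O(n)$. Away from the products, reweighting rows and columns bends the penalty by more than that. The maximum is therefore attained at a product, apart from a small remainder that can be replaced by atoms.

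**THEOREM 3.** There is a constant $C$, depending only on $\alpha$, such that for all $\omega$, $P\in\mathcal P_\omega$ and $n\ge1$,

$$\boxed{\ \Gamma_{n/C}(P)\le L_n(P)\le\Gamma_{Cn}(P).\ }$$

*Proof.* Theorem 1 gives the first inequality. Enlarge $C$ so that $C^{-1/2}+81C^{-1/3}<1-2\alpha$. Suppose a certificate reaches $t'>\Gamma_{Cn}(P)$ with probability at least $1-\alpha$. Choose a pair feasible for $\Gamma_{Cn}(P)$ with $t=D(P'\|Q')<t'$. Then $\phi=\mathbf 1\{\hat L\ge t'\}$ contradicts (6). ∎

### A. Testing Conditional Independence

At $t=0$ the answer has a closed form, and the test need not assume that $S$ has law $\omega$. With $Q=Q^*(P)$, define

$$H_n(P)=\sum_s\min\{nw_s,\ n^2w_s^2\}\,h^2(P_s,Q_s).$$

**COROLLARY 1.** Consider tests of level $\alpha$ over all conditionally independent laws, whatever their $S$-marginal. For every $P$ and $n\ge2$:

**i)** every such test has power at most $\alpha+82H_n(P)^{1/6}$ at $P$;

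**ii)** some such test has power at least $1-C(\alpha)/H_n(P)$ at $P$.

Appendix V gives the proof. Consequently, a sequence of alternatives $P^{(n)}$ can be detected with power tending to one by a level-$\alpha$ test if $H_n(P^{(n)})\to\infty$, and no test beats its level if $H_n(P^{(n)})\to0$. The constants do not involve the alphabets or the dimensions.

### B. Remarks about Theorem 3

**1:** For every $P$ and $t$, the number of samples needed to certify $I>t$ is $\inf\{N:\Gamma_N(P)>t\}$, up to a constant factor. This includes thresholds arbitrarily close to $0$ or to $I(P)$.

**2:** Proposition 1(i) gives $L_n(P)\le(2\log n-H_2(S)+O(1))_+$, where $H_2(S)=-\log\sum_sw_s^2$. Constant $S$ gives the ceiling of [5]. Atomless $S$ gives $L_n(P)=0$, and Corollary 1 then bounds the power by the level, as in [10].

**3:** In the regime of Proposition 1(ii), the unavoidable regret has order

$$\sqrt{V/n}+\chi/n,$$

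up to an additive $O(\log n/n)$. The first term is the fluctuation of the oracle statistic. The second is the price of unknown marginals. It generalizes the term $\sqrt M/n$ familiar from uniformity testing on $M$ symbols [17].

**4:** Take $K$ equiprobable strata. In each, let $X$ and $Y$ be independent uniform points in one common bin, chosen uniformly among $M\ge2$ equal bins of $[0,1]$. Then $I=\log M$, $V=0$ and $\chi^2=K(M-1)$. For $\log^2n\ll KM\ll n^2$, the regret has order $\sqrt{KM}/n$.

For $K=1$ and $M=n^{3/2}$ this is $n^{-1/4}$. The plug-in statistic of [1] never exceeds $\log n$, because the empirical likelihood ratio of each product cell is at most $n$. It loses at least $\frac12\log n$ here, whatever the partition.

**5:** Requiring validity only over laws with conditional densities does not help when $P$ is such a law. Before applying a test, replace $X$ and $Y$ by independent uniform points in their cells of a fine grid. This produces densities and does not increase $I$, so Theorem 2 applies to the composed test. As the grid is refined, the smoothed version of $P$ tends to $P$ in total variation.

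## VI. Summary and Final Discussion

One convex program describes how much dependence a sample can establish, for every distribution and every threshold. It gives a benchmark against which the additional cost of learning a representation can be measured.

### A. Limitations and Future Work

The representation in Theorem 1 depends on $P$. Some such dependence is necessary, since no test of independence has uniform power without structural assumptions [20]. We have not determined the cost of learning it.

For positive thresholds with a nonconstant $S$, achievability uses the law of $S$. The converse remains true without that knowledge, but we do not claim that it is then tight. We have not optimized the constants or their dependence on $\alpha$.

## Appendix I: Proof of Lemma 1

Let $R\in\mathcal P_\omega$ have $I(R)<\infty$, and put $Q=Q^*(R)$. Suppose that $E=\{\hat L>I(R)\}$ has probability above $\alpha$. Set $F=\mathbf 1_E/\mathbb P(E)$. Then $0\le F\le1/\alpha$, $\mathbb EF^2\le1/\alpha$, and

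$$\mathbb E[TF]>I(R)+14\sigma/\alpha^2. \tag{7}$$

The function $F$ is symmetric within each block. In its Hoeffding decomposition [21, Ch. 11], let $F_0,F_1,F_2$ be the components in $Z_1$, $(X'_1,S'_1)$ and $(Y''_1,S''_1)$. Let $F_{12}$ be the joint component of the last two. With $\eta=1/(\alpha m)$, orthogonality gives

$$\|F_0\|^2+\|F_1\|^2+\|F_2\|^2\le\eta,\qquad\|F_{12}\|\le\eta .$$

Therefore

$$\rho:=\mathbb E[F\mid X'_1,S'_1,Y''_1,S''_1]=b+\Delta,\qquad b=(1+F_1)(1+F_2),\qquad\|\Delta\|\le\tfrac32\eta .$$

Evaluate these functions at $S'_1=S''_1=s$. Then $\mathbb E[T_2F]=\int\psi\rho\,dQ$ and $\int w_s\Delta^2dQ\le\|\Delta\|^2$.

Let $G=\{F_1\ge-\frac12,\ F_2\ge-\frac12\}$. Since $R$ and $Q$ have the same $(X,S)$ and $(Y,S)$ marginals, both $R(G^c)$ and $Q(G^c)$ are at most $4\eta$.

For the first block, Cauchy–Schwarz in $L^2(R)$ gives

$$\mathbb E[T_1F]\le\int\log g\,dR-\frac\lambda2\|v\|^2+\frac32\|v\|\sqrt\eta\le\int\log g\,dR+\frac{9\eta}{8\lambda}. \tag{8}$$

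For the crossed pairs, put $W^2=\int_Gk^2/w_s\,dQ$, integrating over atoms only. On $G$ we have $b\ge1/4$, and everywhere $\psi\rho\ge-1/\alpha$. Hence

$$\mathbb E[T_2F]\ge\int_Gkb\,dQ+\frac\theta8W^2-\frac94\eta W-\frac{4\eta}\alpha\ge\int_Gkb\,dQ-\frac{11\eta^2}\theta-\frac{4\eta}\alpha. \tag{9}$$

Apply (1) to the function equal to $gb$ on $G$ and to $1$ elsewhere:

$$I(R)\ge\int_G\log g\,dR-\int_Gkb\,dQ+\Big[\int_G\log b\,dR-\int_G(b-1)\,dQ\Big].$$

Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the bracket is at least $\int_G(F_1+F_2)\,d(R-Q)-\frac32\eta$. This integral vanishes when taken over the whole space. On $G^c$ we have $|F_1+F_2|\le4(F_1^2+F_2^2)$. So the bracket is at least $-10\eta$. Using $|\log g|\le2/\lambda$, we obtain

$$I(R)\ge\int\log g\,dR-\int_Gkb\,dQ-\frac{8\eta}\lambda-10\eta. \tag{10}$$

Because $\lambda\le1$ and $\alpha<1/2$, inequalities (8)–(10) give $\mathbb E[TF]\le I(R)+14\sigma/\alpha^2$. This contradicts (7). ∎

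## Appendix II: Proof of Proposition 1

**i)** Take $P'=P$ and $Q'=(1-\gamma)Q+\gamma P$. Then $D(P'\|Q')\le\log(1/\gamma)$ and $h_w^2(Q,Q')\le2\gamma\sum_sw_s^2$. Choose the largest $\gamma\le1$ for which the last bound is at most $N^{-2}$.

**ii)** The hypothesis gives $\chi^2\le\sum_s\sup f(\cdot,\cdot,s)\le N\chi/2$. Thus $f\le N^2/4$ and $N\ge2$.

For the upper bound, apply (1) to a feasible pair with $g=\max\{f,1/N\}$. We have $\int\log g\,dP\ge I(P)$ and $\int(g-1)\,dQ\le1/N$. After centering within strata, $\log g$ has second moment at most $V$ and is bounded by $3\log N$. The identity

$$p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$$

and Cauchy–Schwarz yield

$$\int\log g\,d(P-P')\le2\sqrt{\frac VN}+\frac{3\log N}N,\qquad\int(g-1)\,d(Q'-Q)\le\frac{2\chi}N+\frac\chi{2N}.$$

These estimates give the upper bound.

For the first lower bound we may assume $\sqrt{NV}\ge4\log N$. Put $\lambda=(NV)^{-1/2}$ and $v=\log f-\mathbb E[\log f\mid S]$. The pair $P'=(1-\lambda v)P$, $Q'=Q$ is feasible. Its divergence is at most $I(P)-\lambda V+\lambda^2V\le I(P)-\frac12\sqrt{V/N}$.

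For the second, put $\gamma_s=1/(N\chi w_s)$, so that $\gamma_s\le1/2$ and $\gamma_sf\le1/2$. The pair $P'=P$, $Q'_s=(1+\gamma_s(f-1))Q_s$ is feasible. By $\log(1+x)\ge x-x^2$, it lowers the divergence by at least

$$\frac12\sum_sw_s\gamma_s\int(f-1)^2dQ_s=\frac\chi{2N}.\qquad∎$$

## Appendix III: Proof of Theorem 1

Take $C=640(14/\alpha^2+45/\alpha)$ and $N=n/C$. We may assume $\Gamma_N=\Gamma_N(P)>0$. Since $h^2\le2$, this forces $N>1/2$, and so $n\ge3$. Put $\varepsilon=1/(4N)<1/2$.

*Step 1: the multipliers.* By (2) and the triangle inequality, $\Gamma_{4N}\ge\Gamma_N+\varepsilon$.

The value of (5) is a convex, nonincreasing function of the two squared radii. It is finite when both are positive, by Appendix II. A subgradient at $(\varepsilon,\varepsilon^2)$ gives $\kappa_1,\kappa_2\ge0$ such that, for all $P',Q'\in\mathcal P_\omega$,

$$D(P'\|Q')+\kappa_1h^2(P,P')+\kappa_2h_w^2(Q,Q')\ge\Gamma_N+\varepsilon+\kappa_1\varepsilon+\kappa_2\varepsilon^2 .$$

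Set $\lambda=1/(4\kappa_1+4)$ and $\theta=1/(16\kappa_2+16)$. Then $\lambda\le1/4$ and

$$D(P'\|Q')+\frac{h^2(P,P')}{4\lambda}+\frac{h_w^2(Q,Q')}{16\theta}\ge\Gamma_N+\frac\varepsilon{8\lambda}+\frac{\varepsilon^2}{32\theta}. \tag{11}$$

*Step 2: the representation.* Off the atoms of $\omega$, put $g=1$, $\mu=0$ and $P'_s=Q'_s=P_s$.

Fix an atom $s$ and write $\vartheta=\theta/w_s$. Let $p,q$ be the densities of $P_s,Q_s$ with respect to $(P_s+Q_s)/2$. For $|\mu|\le1/\lambda$, the values of $g$ allowed by (3) form a nondegenerate interval

$$\big[\max\{e^{\mu-1/\lambda},\,1-1/\vartheta\},\ \min\{e^{\mu+1/\lambda},\,1+1/\vartheta\}\big].$$

At each $(x,y)$, let $g$ be the root in this interval of

$$p(1-\lambda v)(1-\vartheta k)=gq(1+\lambda v)(1+\vartheta k).$$

The left side vanishes at the upper endpoint and the right side at the lower one. Their difference is strictly decreasing, so the root exists and is unique.

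At least one of $1+\lambda v$ and $1-\vartheta k$ is positive. Hence there are unique $p',q'\ge0$ with

$$p'=gq',\qquad p-p'=\lambda v(p+p'),\qquad q'-q=\vartheta k(q+q'). \tag{12}$$

They depend continuously on $\mu$. They are also bounded uniformly in $(x,y,\mu)$, because either $\vartheta k\le1/2$ or $1+\lambda v\ge\lambda\log(1+1/(2\vartheta))$.

At $\mu=1/\lambda$ we have $g\ge1$, so $p'\ge q$. At $\mu=-1/\lambda$ we have $p'\le q$. We can therefore choose $\mu(s)$ with $\int p'=1$.

*Step 3: the mean.* Define

$$A=\sum_sw_s\lambda\int v^2(p+p'),\qquad B=\sum_s\theta\int k^2(q+q').$$

In each stratum, $D(p'\|q')=\int p'\log g-\int kq'$. Together with (12), this gives

$$\mathbb E_PT\ge\sum_sw_sD(p'\|q')+\frac{A+B}2 .$$

Let $P'_s$ have density $p'$, and let $Q'_s$ be the normalization of $q'$. Normalizing does not increase the divergence, and it at most doubles the Hellinger distance to $Q_s$. Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$, we have $h^2(P,P')\le\lambda A$ and $h_w^2(Q,Q')\le4\theta B$.

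Now use (11) and $\varepsilon m\ge C/20\ge1$:

$$\mathbb E_PT\ge\Gamma_N+\frac{A+B}4+\frac C{640}\,\sigma. \tag{13}$$

*Step 4: the variance.* The variance of $T_1$ is at most $9A/(4\lambda m)$. The degenerate component of $T_2$ has variance at most $9B/(4\theta m^2)$. It remains to bound the two linear components of $T_2$.

Fix $(x,s)$, and let $\langle\cdot\rangle$ denote integration under $(P_s+Q_s)/2$ given $X=x$. Then $\langle p\rangle=\langle q\rangle=1$. The linear component in $(X',S')$ has variance at most $\mathbb E\langle\psi q\rangle^2/m$. Put

$$a=\lambda\langle v^2(p+p')\rangle,\qquad b=\vartheta\langle k^2(q+q')\rangle,\qquad\delta=\langle p'-p\rangle,$$

so that $\mathbb Ea=A$ and $\mathbb Eb=B$. By (12),

$$\langle kq\rangle+b=\langle kq'\rangle=\langle p'-q'\rangle=\delta-\vartheta\big(2\langle kq\rangle+b\big).$$

Thus $|\langle kq\rangle|\le|\delta|+b$. Cauchy–Schwarz gives $\delta^2\le\lambda a(2+\delta)$, so $|\delta|\le\sqrt a+a$. Consequently

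$$|\langle\psi q\rangle|\le\sqrt a+2(a+b).$$

Where $\log g>1$, we have $1+\lambda v\ge\lambda$ and $gq\le p'\le2p/\lambda$. As $-1\le\psi\le\frac32g$, it follows that $|\langle\psi q\rangle|\le\frac32(e+2/\lambda)\le5/\lambda$. The two bounds together give

$$\langle\psi q\rangle^2\le4a+20(a+b)/\lambda\le21(a+b)/\lambda .$$

The component in $(Y'',S'')$ is handled in the same way. Hence $\mathrm{Var}_PT\le45\sigma(A+B)$.

By Chebyshev's inequality, with probability at least $1-\alpha$,

$$T\ge\mathbb E_PT-\sqrt{45\sigma(A+B)/\alpha}\ge\mathbb E_PT-\frac{A+B}4-\frac{45\sigma}\alpha .$$

With (13) and the choice of $C$, this gives $\hat L\ge\Gamma_N$. ∎

## Appendix IV: Proof of Theorem 2

We may take $\phi$ symmetric. Write $\beta(R)=\int\phi\,dR^n$ and $Q=Q^*(P)$. We may assume $nh_w(Q,Q')<1$. Fix $\delta$ with $nh_w(Q,Q')<\delta<1$, and put

$$\eta=\delta^{2/3},\qquad\bar n=n/\eta .$$

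Since $\beta(P')\ge\beta(P)-\sqrt n\,h(P,P')$, it suffices to prove

$$\sup\{\beta(R):R\in\mathcal P_\omega,\ I(R)\le t\}\ge\beta(P')-81\delta^{1/3}. \tag{14}$$

### A. Reduction to Finite Tables

Fix $\varepsilon>0$. Let $\mathcal S_0$ be the finite set of atoms of mass above $\varepsilon/(2n^2)$. Partition the other strata into countably many Borel sets $B_j$, each of at most that mass.

Represent $P'_s$ as the law of $\Phi(s,U)$, with $\Phi$ measurable and $U$ uniform. Draw independent uniforms $U_j$, and for $s\in B_j$ replace $P'_s$ by the point mass at $\Phi(s,U_j)$. On average this changes the law of the sample only when two observations fall in one $B_j$. Some realization $P''$ therefore has $\beta(P'')\ge\beta(P')-\varepsilon/2$. These strata now carry no information, and they stay fixed from here on.

For $s\in\mathcal S_0$, let $E_s$ be the set where $dQ'_s>4\,dQ_s$, including the singular part. Off $E_s$, let $f_s,q_s$ be the densities of $P'_s,Q'_s$ with respect to $Q_s$. Set both to zero on $E_s$. Then

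$$Q'_s(E_s)\le4h^2(Q_s,Q'_s),\qquad\int(\sqrt{q_s}-1)^2dQ_s\le h^2(Q_s,Q'_s).$$

Independently draw $x_1,\dots,x_J$ and $y_1,\dots,y_J$ from the two marginals of $Q_s$. Draw pairs $(x_{J+i},y_{J+i})$, $i\le J$, from $P'_s(\cdot\mid E_s)$, choosing them arbitrarily if $P'_s(E_s)=0$. For $i,j\le J$ put

$$R_s(i,j)=\frac{w_sf_s(x_i,y_j)}{J^2},\qquad c_s(i,j)^2=\frac{w_sq_s(x_i,y_j)}{J^2},\qquad a_s(i)=b_s(j)=\frac{w_s^{1/4}}{\sqrt J},$$

$$R_s(J+i,J+i)=\frac{w_sP'_s(E_s)}J,\qquad\nu_s(J+i,J+i)=\frac{w_sQ'_s(E_s)}J.$$

All other entries are zero. Rescale $R_s$ to have mass $w_s$.

Any family $R$ of tables with these masses defines a law in $\mathcal P_\omega$, through $(i,j)\mapsto(x_i,y_j)$ and the fixed strata. We write $\beta(R)$ for its power. By data processing, its information is at most that of the tables.

Let $J\to\infty$. Multi-sample U-statistics with integrable kernels converge in probability to their means, by truncation and a variance bound. In particular, the rescaling factors tend to one. In the expansion of $\beta(R)$, the terms with no repeated index converge to $\beta(P'')$, and the other terms are nonnegative. The same law of large numbers applies to the divergence and the Hellinger sum, with the log-sum inequality on $E_s$. Thus some realization satisfies

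$$\beta(R)\ge\beta(P')-\varepsilon,\qquad D(R\|c^2+\nu)\le t+\varepsilon,\qquad d\le\frac\delta n,\qquad\sum w_s\nu\le\frac{4\delta^2}{n^2}. \tag{15}$$

Here $r_s(i,j)=c_s(i,j)-a_s(i)b_s(j)$ and $d^2=\sum w_sr^2$. Unmarked sums run over $(s,i,j)$.

### B. The Maximum Principle

Over all nonnegative arrays $(R,a,b,c,\nu)$ on these tables, with $R_s$ of mass $w_s$, maximize

$$\Lambda=\beta(R)-\bar n\big(D(R\|c^2+\nu)-t\big)_+-8\bar nd-16\bar n^2\sum w_s\nu .$$

The function is upper semicontinuous. Its superlevel sets are bounded after the harmless normalization $\|a_s\|=\|b_s\|$. So a maximizer exists. By (15), its value is at least

$$\beta_0=\beta(P')-(1+\bar n)\varepsilon-72\delta^{1/3}.$$

If $\beta_0\le0$ for all $\varepsilon>0$, then (14) is trivial. Assume $\beta_0>0$. Each penalty is then at most $1$ at the maximizer.

**LEMMA 2.** At the maximizer, $d=0$.

*Proof.* Suppose $d>0$. Put $g=R/(c^2+\nu)$, with $g=0$ where $R=0$.

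*First-order conditions.* As a function of $(c,\nu)$, the total penalty is locally a maximum of two smooth functions. Its optimality conditions therefore hold with the derivative of $(\cdot)_+$ replaced by some $\lambda\in[0,1]$. With $\theta=\lambda d/4$, they read

$$w_sr=\theta c(g-1),\qquad\lambda(g-1)\le16\bar nw_s. \tag{16}$$

The equality also holds where $c=0$, since the one-sided condition there forces $ab=0$. As $d>0$, we have $\theta>0$.

From (16), $r\le4\bar nd\,c\le c/2$. Thus $c\le2ab$, and in particular $r=0$ wherever $ab=0$.

Optimality in $a$ and $b$ gives $\sum_jrb=0$ in each row and $\sum_ira=0$ in each column. Since $gc=c+w_sr/\theta$, each row satisfies

$$\sum_jgc\,ab=\sum_jc\,ab=a(i)^2\|b\|^2,\qquad\sum_jgc^2\le2a(i)^2\|b\|^2, \tag{17}$$

and the columns satisfy the symmetric relations. Moreover,

$$w_s\ge\sum_{i,j}gc^2=\|a_s\|^2\|b_s\|^2+(1+w_s/\theta)\|r_s\|^2. \tag{18}$$

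*A family of perturbations.* Ignore the rows, columns and strata on which $ab$ vanishes. Given vectors $\xi,\zeta$ indexed by the remaining rows and columns, put

$$v_1=\frac\xi{a\|b\|}-\gamma_s,\qquad v_2=\frac\zeta{b\|a\|},\qquad v=v_1+v_2,$$

where the constant $\gamma_s$ makes $\sum_{i,j}gc^2v=0$ in stratum $s$. For small $\tau$, keep $\nu$ fixed and let

$$R_\tau=R+\tau gc^2v,\quad c_\tau=c\sqrt{1+\tau v},\quad a_\tau=a\sqrt{1+\tau v_1},\quad b_\tau=b\sqrt{1+\tau v_2}.$$

The masses $w_s$ and the ratio $g$ are unchanged. Hence the divergence is affine in $\tau$. It is constant for $(\xi,\zeta)$ in a subspace $\mathcal V$ of codimension at most one.

Expanding the square roots gives

$$d_\tau^2=d^2+\tau\sum w_sr^2v-\tau^2\langle\xi,K\zeta\rangle+O(\tau^3),$$

where $K$ is block diagonal with blocks $w_sr_s/(\|a_s\|\|b_s\|)$. The constants $\gamma_s$ drop out of the quadratic term because $\sum_ira=0$.

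By (18), $\|K\|_{\rm HS}\ge d$. By (16), $w_s|r|ab\le\theta(g+1)c\,ab$. Cauchy–Schwarz with the row and column sums in (17) then gives $\|K\|_{\rm op}\le2\theta\le d/2$. So the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $K$ satisfy

$$\sum_{l\ge2}\sigma_l^2\ge\tfrac34d^2. \tag{19}$$

*Curvature of the power.* Write $R_\tau=(1+\tau\tilde v)R$, with $\tilde v=0$ on the fixed strata. Since $gc^2\le R$, (17) gives

$$\|\tilde v\|_{L^2(R)}^2\le\sum gc^2v^2\le4\big(\|\xi\|^2+\|\zeta\|^2\big).$$

The coefficient of $\tau^2$ in $\beta(R_\tau)$ is $\mathcal B(\xi,\zeta)=\binom n2\langle\phi_2,\tilde v\otimes\tilde v\rangle$, where $\phi_2$ is the second Hoeffding component of $\phi$ under $R^n$. Orthogonality gives $\binom n2\|\phi_2\|^2\le\mathrm{Var}\,\phi\le1/4$. Hence $\|\mathcal B\|_{\rm HS}\le\sqrt2\,n$.

*The contradiction.* Use $d_\tau\le d+(d_\tau^2-d^2)/(2d)$ and average over $\pm\tau$. Maximality implies

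$$-\mathcal B(\xi,\zeta)\ge\frac{4\bar n}d\langle\xi,K\zeta\rangle\quad\text{on }\mathcal V.$$

The nonzero eigenvalues of the form $\langle\xi,K\zeta\rangle$ are $\pm\sigma_l/2$. By interlacing, its restriction to $\mathcal V$ has orthonormal eigenvectors with eigenvalues at least $\sigma_2/2,\sigma_3/2,\dots$. Evaluating $\mathcal B$ on them and using (19) gives $\|\mathcal B\|_{\rm HS}\ge\sqrt3\,\bar n>\sqrt2\,n$, a contradiction. ∎

We have found tables $R$, product tables $\Pi_s=a_s^2\otimes b_s^2$ and a remainder $\nu$ with

$$\beta(R)\ge\beta_0,\qquad D(R\|\Pi+\nu)\le t+\frac\eta n,\qquad\sum_sw_s|\nu_s|\le\frac{\eta^2}{16n^2}, \tag{20}$$

where $|\cdot|$ denotes total mass.

### C. Replacing the Remainder by Atoms

This step combines the birthday argument of [5] with pipage rounding [19].

With $g=R/(\Pi+\nu)$, write

$$R_s=g\Pi_s+g\nu_s=(w_s-p_s)R_s^0+p_sR_s^1,$$

where $R_s^0,R_s^1$ are probability tables. When $p_s>0$, put

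$$M_s=\max\{1,\lfloor e^{-2}p_s/|\nu_s|\rfloor\},\qquad m_s=\frac{w_s}{M_s},\qquad\ell_s=\mathbf 1\{M_s\ge2\}\log(eM_s).$$

When $p_s=0$, take $M_s=1$ in these formulas. The log-sum inequality gives $p_s\ell_s\le D(g\nu_s\|\nu_s)$. Since $\Pi_s$ is a product, $(w_s-p_s)I(R_s^0)\le D(g\Pi_s\|\Pi_s)$. Define the affine function

$$F(y)=\sum_s\big[(w_s-y_s)I(R_s^0)+y_s\ell_s\big].$$

By (20),

$$F(p)\le t+\frac\eta n,\qquad\sum_sp_sm_s\le2e^2\sum_sw_s|\nu_s|\le\frac{\eta^2}{n^2}.$$

Call $s$ *exceptional* if $m_s>\eta/n$. The exceptional strata have total $p_s$ at most $\eta/n$. For them set $y_s^-=y_s^+=p_s$. For the others set $y_s^-=m_s\lfloor p_s/m_s\rfloor$ and $y_s^+=m_s\lceil p_s/m_s\rceil$.

Let $R(y)_s=(w_s-y_s)R_s^0+y_sR_s^1$. On the set where $y_s\in[y_s^-,y_s^+]$ and $F(y)=F(p)$, maximize

$$\Xi(y)=\beta(R(y))-n^2\sum_sm_sy_s-5n^2\sum_s(y_s-y_s^-)(y_s^+-y_s).$$

We have $\Xi(p)\ge\beta_0-6\eta^2$. Along a direction $u$ with at most two nonzero coordinates, the second derivative of $\beta(R(y))$ is at most $n^2(2\|u\|_1)^2\le8n^2\|u\|_2^2$ in absolute value. So $\Xi$ is strictly convex along $u$. Two coordinates interior to their intervals would admit such a direction that preserves $F$. Hence a maximizer $y$ has at most one interior coordinate.

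It follows that $y_s=k_sm_s+\rho_s$, with integers $k_s\ge0$, remainders $\rho_s\ge0$, and $\sum_s\rho_s\le2\eta/n$. Draw independent points $z_{s,i}$ from $R_s^1$, and form

$$U_s=(w_s-y_s)R_s^0+m_s\sum_{i\le k_s}\delta_{z_{s,i}}.$$

Restore the mass $w_s$ by adding $\rho_s$ times the product of the normalized marginals of $U_s$, or a point mass if $U_s=0$. Call the result $\tilde R$.

A sample from $\tilde R$ can be coupled to agree with one from $R(y)$ unless it uses the added mass or repeats one of the drawn atoms. Thus some realization satisfies

$$\beta(\tilde R)\ge\beta(R(y))-n^2\sum_sm_sy_s-2\eta\ge\beta_0-6\eta^2-2\eta .$$

By convexity, the added product mass does not increase the mass-weighted information of a stratum. Let $W$ label the components of $U_s$. The inequality $I(X;Y)\le I(X;Y\mid W)+H(W)$ gives

$$|U_s|\,I(U_s/|U_s|)\le(w_s-y_s)I(R_s^0)+k_sm_s\ell_s .$$

Indeed, $|U_s|H(W)\le k_sm_s(\log M_s+1)$ in general, and $H(W)=0$ when $M_s=1$. Therefore $I(\tilde R)\le F(y)\le t+\eta/n$.

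Finally, apply (2) with parameter $\eta/n$ to $\tilde R$ and $Q^*(\tilde R)$. The resulting law has information at most $t$, and its power is at least $\beta_0-9\sqrt\eta$. Since $\sqrt\eta=\delta^{1/3}$, letting $\varepsilon\to0$ proves (14). ∎

## Appendix V: Proof of Corollary 1

**i)** Put $P'_s=Q'_s=Q_s$ when $nw_s\ge1$, and $P'_s=Q'_s=P_s$ otherwise. Then $D(P'\|Q')=0$ and

$$nh^2(P,P')+n^2h_w^2(Q,Q')=H_n(P).$$

Apply Theorem 2 with $t=0$.

**ii)** We use a local permutation test, as in [11], with a likelihood-ratio statistic. Let $\tau$ exchange the two $Y$-values in a pair of observations. For each atom $s$, let $\pi_s$ be the density of $P_s^2$ with respect to $(P_s^2+\tau P_s^2)/2$. Choose a version with $\pi_s+\pi_s\circ\tau=2$ everywhere.

Group the $N_s$ observations of stratum $s$ into $\lfloor N_s/2\rfloor$ pairs, in order of appearance. Let $\mathcal E$ be the product of the values of $\pi_s$ over all pairs and strata. Reject when $\mathcal E\ge1/\alpha$.

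Under any conditionally independent law, and given $S_1^n$, the pairs are independent and $\tau$-invariant. So $\mathbb E\,\mathcal E=1$, and Markov's inequality gives level $\alpha$.

Under $P$, use

$$\tfrac12\big(\sqrt\pi+\sqrt{2-\pi}\big)\le1-\tfrac18\big(\sqrt\pi-\sqrt{2-\pi}\big)^2 .$$

The first observation has law $Q_s$ under $\tau P_s^2$, so

$$\mathbb E\,\pi_s^{-1/2}\le1-\tfrac18h^2(P_s^2,\tau P_s^2)\le1-\tfrac18h^2(P_s,Q_s).$$

Given $S_1^n$, the test therefore fails with probability at most $\alpha^{-1/2}e^{-W/8}$, where $W=\sum_s\lfloor N_s/2\rfloor h^2(P_s,Q_s)$.

Put $u_s=\min\{nw_s,n^2w_s^2\}$. We have

$$\mathbb E\lfloor N_s/2\rfloor\ge\max\Big\{\frac{nw_s-1}2,\ \big(1-e^{-\lfloor n/2\rfloor w_s}\big)^2\Big\}\ge cu_s$$

for an absolute constant $c>0$. Also $\mathrm{Var}\lfloor N_s/2\rfloor\le u_s$, because $\lfloor j/2\rfloor$ is $1$-Lipschitz on the integers and $\lfloor j/2\rfloor^2\le j(j-1)$.

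Increasing functions of distinct multinomial counts have nonpositive covariance [22]. Hence $\mathbb EW\ge cH_n(P)$ and $\mathrm{Var}\,W\le2H_n(P)$. By Chebyshev's inequality, the failure probability is at most

$$\frac8{c^2H_n(P)}+\alpha^{-1/2}e^{-cH_n(P)/16}\le\frac{C(\alpha)}{H_n(P)}.\qquad∎$$

## References

[1] M. E. Gonzalez, J. F. Silva, M. Videla, and M. E. Orchard, "Data-driven representations for testing independence: Modeling, analysis and connection with mutual information estimation," arXiv:2110.14122, 2021.

[2] G. A. Darbellay and I. Vajda, "Estimation of the information by an adaptive partitioning of the observation space," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[3] J. F. Silva and S. Narayanan, "Complexity-regularized tree-structured partition for mutual information estimation," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[4] A. Gretton and L. Györfi, "Consistent nonparametric tests of independence," *J. Mach. Learn. Res.*, vol. 11, 2010.

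[5] D. McAllester and K. Stratos, "Formal limitations on the measurement of mutual information," *AISTATS*, 2020.

[6] X. Nguyen, M. J. Wainwright, and M. I. Jordan, "Estimating divergence functionals and the likelihood ratio by convex risk minimization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[7] B. Poole, S. Ozair, A. van den Oord, A. A. Alemi, and G. Tucker, "On variational bounds of mutual information," *ICML*, 2019.

[8] J. Song and S. Ermon, "Multi-label contrastive predictive coding," *NeurIPS*, 2020.

[9] J. Liu, M. H. Yassaee, and S. Verdú, "Sharp bounds for mutual covering," arXiv:1901.00179, 2019.

[10] R. D. Shah and J. Peters, "The hardness of conditional independence testing and the generalised covariance measure," *Ann. Statist.*, vol. 48, 2020.

[11] I. Kim, M. Neykov, S. Balakrishnan, and L. Wasserman, "Local permutation tests for conditional independence," *Ann. Statist.*, vol. 50, 2022.

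[12] C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart, "Testing conditional independence of discrete distributions," *STOC*, 2018.

[13] J. Seyfried, S. Sen, and M. Tomamichel, "Testing (conditional) mutual information," arXiv:2506.03894, 2025.

[14] D. L. Donoho, "One-sided inference about functionals of a density," *Ann. Statist.*, vol. 16, 1988.

[15] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, vol. 19, 1991.

[16] G. Valiant and P. Valiant, "An automatic inequality prover and instance optimal identity testing," *SIAM J. Comput.*, vol. 46, 2017.

[17] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[18] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, 1965.

[19] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, 2004.

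[20] T. B. Berrett, I. Kontoyiannis, and R. J. Samworth, "Optimal rates for independence testing via U-statistic permutation tests," *Ann. Statist.*, vol. 49, 2021.

[21] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[22] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, 1983.
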